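# Contextual Optimization under Covariate Shift: Intersecting Wasserstein Balls That Adapt to the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen and Wang (2024) protect contextual decisions against covariate shift by intersecting a nonparametric and a parametric Wasserstein ball. We strengthen their coverage theorem in the same additive-noise model. Our intersection has finite-sample coverage for every noise law, and its data-driven radius adapts to the smoothed Fisher information of the unknown noise. No symmetry, shape constraint or noise density is assumed. The degree of shift $\rho_x$ enters through $(\rho_x/n)^{\beta/(2\beta+d_x)}$ in the worst case, for every response dimension and Wasserstein order. Up to logarithms, the exponent improves automatically to $\beta/(\beta+d_x)$ for uniform noise and to $\beta/d_x$ for noise with an atom. For noise with independent coordinates, including all scalar noise, the shift-dependent part of the radius is locally minimax within a factor $\log n$.

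## 1. Introduction

A distributionally robust decision is useful when its ambiguity set contains the true distribution and is small. Under covariate shift these goals conflict, because few training samples lie near the test covariate. This paper studies how much the remaining samples can help.

### 1.1. Background

A decision maker observes i.i.d. training samples $\{(x_i,y_i)\}_{i=1}^n$ in $\mathbb R^{d_x}\times\mathbb R^{d_y}$ and a test covariate $x$. Wang, Chen and Wang (2024), henceforth WCW, propose to solve
$$
\min_{z}\sup_{\mu\in\mathcal A_{\rm IW}}\mathbb E_\mu[c(z,Y)],\qquad
\mathcal A_{\rm IW}=\{\mu:\mathcal W_p(\mu,\hat\mu_{\rm NP})\le\varepsilon_{\rm NP},\ \mathcal W_p(\mu,\hat\mu_{\rm P})\le\varepsilon_{\rm P}\}.\tag{1}
$$
Their centers are a Nadaraya–Watson estimator and a parametric residual estimator. They assume $y=f(x)+\eta$, with $f$ being $\beta$-Hölder and $\eta$ independent of the covariate.

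Their coverage theorem (Theorem 2 in the revised version, whose numbering we follow) states that $\mathcal A_{\rm IW}$ contains the conditional law $\mu_{Y|x}$ with probability $1-\alpha$ when
$$
\varepsilon_{\rm NP}\asymp(\rho_x/n)^{r_{\rm NP}},\qquad \varepsilon_{\rm P}\asymp n^{-r_{\rm P}}+\epsilon_{\rm apx}.
$$
Here $\epsilon_{\rm apx}$ is the misspecification error. The degree of shift $\rho_x$ is of the order of the reciprocal training density, and we write $\rho_x=1/\mu_X(x)$. Apart from a logarithm at $d_y=2p$, the exponents are
$$
r_{\rm NP}=\frac{\beta}{\beta\max\{d_y,2p\}+d_x},\qquad r_{\rm P}=\frac1{\max\{d_y,2p\}}.\tag{2}
$$
For $p=1$ these are the values in WCW. For $p>1$, WCW state larger exponents, obtained by applying to $\mathcal W_p$ a bound of Fournier and Guillin (2015) that concerns $\mathcal W_p^p$. Display (2) corrects this. Theorem 3(ii) below shows that $r_{\rm P}$ cannot be larger.

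### 1.2. Motivation and Contribution

WCW support the tightness of their radius with the minimax rate of regression. That rate describes the least favorable noise, and other noise laws can be much more informative.

**Example 1.** Let $d_x=d_y=\beta=p=1$, and use the $m\approx nh/\rho_x$ samples within distance $h$ of $x$. Their average locates $f(x)$ to within about $h+m^{-1/2}$, which leads to the rate $(\rho_x/n)^{1/3}$. If the noise is uniform, their midrange has error about $h+m^{-1}$, which leads to $(\rho_x/n)^{1/2}$. A ball calibrated to the midrange, however, loses coverage when the noise is Gaussian.

We want the faster rate when it is available, and coverage in all cases.

**Definition 1 (Honest Ambiguity Set).** A data-dependent set is *honest* if it contains $\mu_{Y|x}$ with probability at least $1-\alpha$ for every regression function and noise law in Assumption 1 below.

Our contributions are as follows.

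**Adaptive coverage guarantee:** We construct an honest set of the form (1) whose radius is governed by a modulus of the actual noise law (Theorem 1). Its exponent is never smaller than $r_{\rm NP}$. It is strictly larger when $\max\{d_y,2p\}>2$, and also when the noise has a sharp edge or an atom (Corollary 1).

**Certified alignment:** We learn from well-sampled regions how to detect a translation of the noise, and use this to translate distant responses to $x$. The accuracy of each translation is certified from the data, whether or not the learning step succeeds (Theorem 2).

**Tightness:** We prove a local lower bound around each noise law with independent coordinates, and a worst-case lower bound in general (Theorem 3).

### 1.3. Literature Review

*Conditional distributions and ambiguity sets.* Dombry et al. (2023) and Bénézet et al. (2024) analyze local empirical measures in Wasserstein distance. Park et al. (2026) obtain integrated minimax rates for Hölder families of conditional laws, where the exponent $\beta/(\beta d_y+d_x)$ is optimal for $p=1$ and $d_y>2$. Their class has no additive structure. Rychener et al. (2024) study intersections of balls from several data sources.

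The closest work in robust optimization is Kannan et al. (2023), who bound the error of a residual-based center by an empirical-measure term plus a regression error. Lemma 1 is their decomposition, and our worst-case bound combines it with standard local averaging. Our main contribution is to go below that regression error while keeping coverage.

*Adaptation to the noise.* Stone (1975) and Linton and Xiao (2007) adapt to unknown regular noise, which improves constants. Faster regression rates are known for one-sided errors (Jirak et al. 2014) and, in integrated Hellinger-type loss, through $\rho$-estimation (Baraud et al. 2017). For a single symmetric sample, Kao et al. (2024) and Compton and Valiant (2025) obtain adaptive rates under shape conditions. The latter also show that the two-point testing rate is not attainable over all symmetric unimodal laws.

We take smoothed Fisher information and clipped scores from Gupta et al. (2022, 2023). Our certificate uses commutativity of convolution, as does the cross-relation method of blind channel identification (Xu et al. 1995). We know of no earlier honest confidence set at a covariate value whose rate adapts to a noise law of unrestricted shape.

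**Paper Outline.** Section 2 states the guarantees and constructs the set. Section 3 proves the lower bounds, and Section 4 concludes. The E-Companion contains the remaining proofs.

**Notations.** $\mathcal W_p$ is the $p$-Wasserstein distance on $\mathbb R^{d_y}$ for the $\ell_1$-norm, and diameters of ambiguity sets refer to it. We take $1/n\le\alpha\le1/5$ and put $\lambda=\log n$ and $\ell=\log(1/\alpha)$. Unless stated otherwise, $c$ and $C$ depend only on $p,d_x,d_y,L,\beta,\bar\mu$, and $n$ exceeds a constant of this kind. Constants used in the construction do not depend on $\bar\mu$. We write $Z$ for an independent standard normal variable, $\phi_s$ for the density of $sZ$, and $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The translate of $Q$ by $w$ is $Q+w$.

## 2. Statistical Guarantees

### 2.1. Main Results

**Assumption 1 (Conditional Distribution).** The responses are $y_i=f(x_i)+\eta_i$, where:

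1. $\|f(u)-f(u')\|_1\le L\|u-u'\|_2^\beta$, with $L>0$ and $\beta\in(0,1]$;
2. the noise has an unknown law $P$, is independent of the covariates, and each coordinate satisfies $\mathbb E e^{t\eta^{(k)}}\le e^{t^2/2}$ for all $t\in\mathbb R$;
3. $\sup_u\|f(u)-\theta^\top u\|_1\le\epsilon_{\rm apx}$ for some $\theta$, where $\epsilon_{\rm apx}=\infty$ is allowed.

**Assumption 2 (Covariate Distribution).** The training law $\mu_X$ has a density bounded by $\bar\mu$, and $\mu_X([0,1)^{d_x})\ge1/2$.

After rescaling, WCW's light-tail condition implies ours. A Lipschitz density on $\mathbb R^{d_x}$ is bounded, and the condition on the unit cube is a normalization.

Let
$$
N(r)=n\,\mu_X\{u:L\|u-x\|_2^\beta\le r\}
$$
be the expected local sample size at resolution $r$. The rates of local averaging and of the empirical measure are
$$
\delta_n=\inf_{r>0}\Big\{r+\sqrt{\ell/N(r)}\Big\},\qquad
\psi_n=(\ell/n)^{1/\max\{d_y,2p\}}\,\lambda^{\mathbb I\{d_y=2p\}/p}.
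$$
Note that $\psi_n$ does not depend on $x$.

Let $P_k$ be the $k$th marginal of $P$. Its smoothed Fisher information is $I_k(s)=\int (q')^2/q$, where $q=P_k*\phi_s$. We use the standard facts that $I_k$ is nonincreasing and
$$
(1+s^2)^{-1}\le I_k(s)\le s^{-2}.\tag{3}
$$

**Definition 2 (Noise Modulus).** Let $\sigma(r)=700\,r\sqrt\lambda$, and let $C_1$ be the constant fixed in the proof of Theorem 1. Define
$$
\omega_n(P)=\max_{k\le d_y}\ \sup\big\{r>0:\ N(r)\,r^2\,I_k(2\sigma(r))\le C_1\lambda^2\big\}.
$$
The neighborhood $\mathcal N(P)$ consists of the laws $P*\mathrm N(0,s^2\mathbf I)$ with $0\le s\le2\sigma(\omega_n(P))$.

The product $N(r)r^2I_k$ measures the information in the sample about a bump of height $r$ in $f$ at $x$.

**Theorem 1 (Adaptive Coverage Guarantees).** *Under Assumption 1, there is a set of the form (1), computed from the data and $(x,\alpha,L,\beta,\epsilon_{\rm apx})$, whose centers have at most $n$ atoms and which has the following properties.*

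*(i) For every value of the training covariates, $\mathbb P(\mu_{Y|x}\in\mathcal A_{\rm IW}\mid x_1,\dots,x_n)\ge1-\alpha$.*

*(ii) Under Assumption 2, with probability at least $1-\alpha$,*
$$
\min\{\varepsilon_{\rm NP},1\}\le C\big(\psi_n+\min\{\delta_n,\ \omega_n(P)\}\big).\tag{4}
$$
*The same bound holds if the noise law is any member of $\mathcal N(P)$ that satisfies Assumption 1.*

*(iii) $\varepsilon_{\rm P}=C\big(\psi_n+\Gamma(\epsilon_{\rm apx}+\sqrt{\ell/n})\big)$, where $\Gamma$ is the observable leverage defined in Section 2.3.*

The centers are discrete, so (1) remains a problem of the type treated by WCW's duality theorem. On the coverage event, their Proposition 2 bounds the excess cost of the robust decision by $2\mathcal L\min\{\varepsilon_{\rm NP},\varepsilon_{\rm P}\}$, where $\mathcal L$ is the Lipschitz constant of $c(z^*,\cdot)$ at the optimal decision $z^*$. Thus (4) improves the decision guarantee as well.

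**Corollary 1 (Explicit Rates).** *Let $a\in[0,2]$, and suppose $s^2I_k(s)\ge c_0s^a$ for all $k$ and $0<s\le1$. Put $r_*=C(\lambda^3\rho_x/n)^{\beta/(a\beta+d_x)}$, with $C$ depending also on $c_0$. Suppose that $r_*\le1$ and that the training density lies between $\mu_X(x)/2$ and $2\mu_X(x)$ on $\{u:L\|u-x\|_2^\beta\le r_*\}$. Then $\omega_n(P)\le r_*$. For $a=2$, also $\delta_n\le C(\ell\rho_x/n)^{\beta/(2\beta+d_x)}$. The hypothesis on the noise holds in the following cases.*

| Noise marginals | $a$ | Exponent of $\rho_x/n$ |
|---|---|---|
| Arbitrary | $2$ | $\beta/(2\beta+d_x)$ |
| Centered $\mathrm{Beta}(a,a)$, $0<a<2$ | $a$ | $\beta/(a\beta+d_x)$ |
| Uniform | $1$ | $\beta/(\beta+d_x)$ |
| Any law with an atom | $0$ | $\beta/d_x$ |

One procedure attains all of these rates without knowing which case holds. For a Lipschitz density, the local condition holds once the radius of the ball is below a small multiple of $\mu_X(x)$. This plays the role of WCW's sample-size condition.

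### 2.2. The Nonparametric Ball

Put $\Delta_i=f(x_i)-f(x)$. Given the covariates, the vectors $y_i-\Delta_i$ are i.i.d. with law $\mu_{Y|x}$. It therefore suffices to estimate the differences $\Delta_i$.

**Lemma 1 (From Alignment to Coverage).** *Let $\mathcal J$ be a set of at least $n/16$ indices determined by the covariates. With conditional probability at least $1-\alpha/8$, all choices of $(\hat\Delta_i)$ satisfy*
$$
\mathcal W_p\Big(\mu_{Y|x},\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\delta_{y_i-\hat\Delta_i}\Big)
\le C\psi_n+\Big(\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\|\hat\Delta_i-\Delta_i\|_1^p\Big)^{1/p}.\tag{5}
$$

*Proof:* We use Theorem 2 of Fournier and Guillin (2015). If $\mu$ has a bounded moment of order $7p$, its empirical measure on $m$ samples satisfies
$$
\mathbb P(\mathcal W_p^p(\mu_m,\mu)\ge t)\le Ce^{-cm\vartheta(t)}\mathbb I\{t\le1\}+Cm(mt)^{-6}.
$$
Here $\vartheta(t)$ is $t^2$, $(t/\log(2+1/t))^2$ or $t^{d_y/p}$ according as $2p>d_y$, $2p=d_y$ or $2p<d_y$. The constants depend only on $p$, $d_y$ and the moment bound. Apply this to $(\eta_i)_{i\in\mathcal J}$ with $t$ a large multiple of $\psi_n^p$. Then couple $y_i-\hat\Delta_i$ with $y_i-\Delta_i$ and use the triangle inequality. ∎

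**Groups.** Split the sample into a *learning half* and a *main half*. If either half has fewer than $n/8$ covariates in $[0,1)^{d_x}$, set $\varepsilon_{\rm NP}=\infty$. Under Assumption 2 this has probability at most $e^{-cn}$.

Call a dyadic subcube $Q$ of the unit cube *sparse* for a half if it contains fewer than $n\,\mathrm{vol}(Q)/16$ of that half's covariates. The maximal sparse cubes are disjoint, so together they contain at most $n/16$ covariates. Each half therefore has at least $n/16$ covariates in the unit cube that lie in no sparse cube. Let $\mathcal J$ index those of the main half.

Let $\mathcal R=\{2^{-j}:j\ge0,\ 2^{-j}\ge1/n\}$. For $r\in\mathcal R$, let $h\le1$ be the largest power of two with $L(\sqrt{d_x}\,h)^\beta\le r$, and set
$$
m=m(r)=\min\Big\{\#\{l\text{ in the main half}:L\|x_l-x\|_2^\beta\le r\},\ \lfloor nh^{d_x}/16\rfloor\Big\}.
$$
Discard scales with $m=0$. At each remaining scale, use the covariates to choose the following groups of size $m$:

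- $G_0$, from the main half, with $L\|x_l-x\|_2^\beta\le r$ for all $l\in G_0$;
- $G_i$ for each $i\in\mathcal J$, from the main half, inside the dyadic cube of side $h$ containing $x_i$;
- disjoint *learning groups*, obtained by cutting each nonsparse cube of side $h$ of the learning half into as many groups as possible.

The last step uses at least half of the points of each such cube. Hence the number $M$ of learning groups satisfies
$$
M\ge \frac{n}{32m}\ge\frac{h^{-d_x}}2\ge\frac{h^{-\beta}}2\ge\frac{L}{2r}.\tag{6}
$$
Under Assumption 2 we have $nh^{d_x}\ge cN(r)$. With Chernoff's bound, this gives, for $z\ge1$,
$$
N(r)\ge Cz\quad\Longrightarrow\quad\mathbb P\big(m(r)\ge cN(r)\big)\ge1-e^{-z}.\tag{7}
$$

**Alignment by averages.** Choose the scale minimizing $r+\sqrt{\ell/m(r)}$. Take $\hat\Delta_i=\bar y_{G_i}-\bar y_{G_0}$, the difference of group means, and set $e_1=C(r+\sqrt{\ell/m})$.

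Each coordinate of $\hat\Delta_i-\Delta_i$ is a bias of size at most $2r$ plus a sub-Gaussian variable with variance proxy $4/m$. By Jensen's inequality, the last term of (5) has $L^s$-norm at most $C(r+\sqrt{s/m})$ for $s=\max\{p,\ell\}$. By Markov's inequality it is at most $e_1$ with conditional probability at least $1-\alpha/8$.

**Alignment by a learned score.** We treat each coordinate separately, so for this step $y_l$, $f$ and $\Delta_i$ are scalar. Put $\kappa=10^{-3}$ and $\gamma=\gamma(r)=C_2\lambda^2/m(r)$, with $C_2$ large. For a function $g$ and a group $S$, define
$$
\hat T_S^{\,t}(a)=\frac1m\sum_{l\in S}(g+tg^2)(y_l-a).
$$
The term $tg^2$ accounts for the unknown variance.

At each scale with $\sigma(r)\le1$, search the finite family $\mathcal G_r$ of Lemma EC.2 for a function $g$ with the following property. Every learning group $S$ has a point $a_S$ such that
$$
\hat T_S^{-3\kappa}(a)\ge\hat T_S^{\,3\kappa}(a')+7\gamma
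\quad\text{for all }a,a'\in[a_S-12r,\,a_S+12r]\text{ with }a'\ge a+r.\tag{8}
$$
If such functions exist, let $\hat g_r$ be the first in a fixed ordering.

For $i\in\mathcal J$, let $\mathcal D_i$ be the set of numbers $D$ satisfying two conditions.

**(A)** At every retained scale, $|D-(\bar y_{G_i}-\bar y_{G_0})|\le2r+8\sqrt{\lambda/m}$.

**(B)** At every scale where $\hat g_r$ exists, there are probability measures $\pi,\pi'$ on $[-r,r]$ such that, with $g=\hat g_r$, the curves
$$
U^t(a)=\int\hat T^{\,t}_{G_0}(a-u)\,\pi(du),\qquad V^t(a)=\int\hat T^{\,t}_{G_i}(a+D-u)\,\pi'(du)
$$
satisfy $U^{-\kappa}\le V^{\kappa}+2\gamma$ and $V^{-\kappa}\le U^{\kappa}+2\gamma$ on $\mathbb R$.

**Theorem 2 (Certified Alignment).** *Let $I$ be the smoothed Fisher information of the noise in the coordinate under consideration. Under Assumption 1, with conditional probability at least $1-n^{-3}$, the following hold for all $i\in\mathcal J$.*

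*(a) $\Delta_i\in\mathcal D_i$.*

*(b) Let $r_0\in\mathcal R$. If every $r\in\mathcal R$ with $r\ge r_0$ is retained and satisfies*
$$
r^2I(\sigma(r))\ge10\gamma(r),\tag{9}
$$
*then $\mathcal D_i\subseteq[\Delta_i-5r_0,\Delta_i+5r_0]$.*

The proof is in Section EC.2, and we describe its two ideas here. First, the groups $G_0$ and $G_i$ see the same noise law, blurred by different local variations of $f$. Blurring each by the variation of the other makes them exact translates. Condition (B) tests this identity, which holds for any $g$.

Second, $\log|\mathcal G_r|$ is of order $\lambda^2/r$, which can far exceed the size of one group. By (6), however, at least $L/(2r)$ groups share this cost, so each bears only $O(\lambda^2)$. This is why no shape constraint is needed.

The sets $\mathcal D_i$ are closed. In each coordinate take $\hat\Delta_i=\min\mathcal D_i$, and let $e_2$ be the sum over coordinates of $\max_i\operatorname{diam}\mathcal D_i$. Set $e_2=\infty$ if some $\mathcal D_i$ is empty, and $e_1=e_2=\infty$ if no scale is retained. Using the alignment with the smaller bound, define
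$$
\hat\mu_{\rm NP}=\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\delta_{y_i-\hat\Delta_i},\qquad
\varepsilon_{\rm NP}=C\psi_n+\min\{e_1,e_2\}.
$$

### 2.3. The Parametric Ball

We keep WCW's center $\hat\mu_{\rm P}=\frac1n\sum_i\delta_{\hat\theta^\top x+y_i-\hat\theta^\top x_i}$, where $\hat\theta$ is the least-squares estimator. Let
$$
\hat\Sigma=\frac1n\sum_ix_ix_i^\top,\qquad \Gamma^2=\max_{u\in\{x,x_1,\dots,x_n\}}u^\top\hat\Sigma^{-1}u\ \ (\ge1).
$$
If $\hat\Sigma$ is singular, set $\Gamma=\infty$. In WCW's least-squares setting the covariates are bounded with nonsingular second moment, so $\Gamma$ is bounded with probability $1-e^{-cn}$, with constants depending on that setting.

Fix a coordinate and put $b(u)=f(u)-\theta^\top u$. Then
$$
\hat\theta^\top u-f(u)=-b(u)+(\hat\Sigma^{-1/2}u)^\top\,\frac1n\sum_i\hat\Sigma^{-1/2}x_i\,(b(x_i)+\eta_i).
$$
The contribution of the $b(x_i)$ to the last vector has Euclidean norm at most $\epsilon_{\rm apx}$. The contribution of the noise has sub-Gaussian entries with variance proxy $1/n$. So, with conditional probability at least $1-\alpha/8$, the prediction error is at most $C\Gamma(\epsilon_{\rm apx}+\sqrt{\ell/n})$ in all coordinates and at all of $x,x_1,\dots,x_n$. Lemma 1, applied to all $n$ indices, gives the radius in Theorem 1(iii).

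*Proof of Theorem 1:* For (i), intersect the two events of Lemma 1, the events for the averages and for least squares, and the $d_y$ events of Theorem 2. The total failure probability is at most $\alpha/2+d_yn^{-3}\le\alpha$. On the intersection both alignments obey their bounds, so choosing between them preserves coverage.

For (ii), first suppose that $\delta_n$ is below a small constant. Choose $r'$ with $r'+\sqrt{\ell/N(r')}\le2\delta_n$, and let $r$ be the smallest element of $\mathcal R$ with $r\ge r'$. Then $r\le\max\{2r',2/n\}$ and $N(r)\ge\ell/(4\delta_n^2)$. By (7), $e_1\le C(\delta_n+1/n)$ with probability at least $1-\alpha/8$.

Next suppose that $\omega=\omega_n(P)<1/2$, and let the noise law be $P*\mathrm N(0,s^2\mathbf I)$ with $0\le s\le2\sigma(\omega)$. Let $r\in\mathcal R$ with $r\ge2\omega$. Then $s\le\sigma(r)$, so the smoothed information $I$ of the $k$th noise coordinate satisfies
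$$
r^2I(\sigma(r))=r^2I_k\big(\sqrt{\sigma(r)^2+s^2}\big)\ge r^2I_k(2\sigma(r))>C_1\lambda^2/N(r).
$$
The left side is at most one by (3), so $N(r)>C_1\lambda^2$. By (7), $m(r)\ge cN(r)$ at all these scales with probability at least $1-n^{-3}$. We fix $C_1$ large enough that (9) then holds at all of them. Theorem 2(b) gives $e_2\le10d_y\max\{4\omega,2/n\}$.

Since $1/n\le\psi_n$, a union bound gives (4) if either supposition holds. If neither holds, (4) is trivial. ∎

## 3. Tightness of the Radius

The lower bounds apply to ambiguity sets of any shape, even when $\mu_X$ is known. We begin with Le Cam's two-point argument.

**Lemma 2 (Two-Point Bound).** *Let $P$ satisfy Assumption 1 and have independent coordinates. Suppose $t\le\epsilon_{\rm apx}$ and, for some $k$,*
$$
N(t)\sup_{0\le w\le t}H^2(P_k,P_k+w)\le1/100.
$$
*If a set has coverage $1-\alpha$ for this $P$ and every admissible $f$, then its diameter is at least $t$ with probability at least $1/2$ when $f=0$.*

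*Proof:* Let $f_1$ have $k$th coordinate $(t-L\|u-x\|_2^\beta)_+$ and all other coordinates zero. It satisfies Assumption 1 with $\theta=0$. The laws of the sample under $0$ and $f_1$ have squared Hellinger distance at most $1/100$, hence total variation at most $1/10$. When $f=0$, the set therefore contains both conditional laws with probability at least $1-2\alpha-1/10\ge1/2$. These laws are at distance $t$. ∎

We also use the standard inequality $H^2(Q,Q+w)\le w^2I/4$ for a law $Q$ with Fisher information $I$.

**Theorem 3 (Lower Bounds).** *Let Assumption 2 hold, and let $\mathcal A$ be any honest ambiguity set.*

*(i) Let $P$ have independent coordinates, and suppose that the laws in $\mathcal N(P)$ satisfy Assumption 1. For $f=0$ and some noise law in $\mathcal N(P)$, with probability at least $1/2$,*
$$
\operatorname{diam}\mathcal A\ge c\min\{\omega_n(P)/\log n,\ \epsilon_{\rm apx}\}.
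$$

*(ii) For some $(f,P)$ satisfying Assumption 1, with probability at least $1/3$,*
$$
\operatorname{diam}\mathcal A\ge c_\alpha\big(n^{-1/\max\{d_y,2p\}}+\min\{\delta_n,\epsilon_{\rm apx}\}\big).
$$

*Proof:* (i) Write $\omega=\omega_n(P)$. Choose $k$ and $r\in[\omega/2,\omega]$ with $N(r)r^2I_k(2\sigma(r))\le C_1\lambda^2$. Take the member of $\mathcal N(P)$ with $s=2\sigma(r)$, and let $t=c\min\{\omega/\lambda,\epsilon_{\rm apx}\}\le r$. Then $N(t)t^2I_k(s)/4\le c^2C_1$, and Lemma 2 applies for small $c$.

(ii) It suffices to obtain each of three terms separately.

First take standard Gaussian noise and $t=c\min\{\delta_n,\epsilon_{\rm apx}\}$ with $c\le1/2$. The definition of $\delta_n$ gives $N(t)\le4\ell/\delta_n^2$. So Lemma 2 applies when $c^2\ell\le1/100$.

Next take $f=0$. Let the first noise coordinate equal $\pm1$ with probability $q/2$ each and $0$ otherwise, and let the other coordinates vanish. The values $q=1/2$ and $q=1/2+c/\sqrt n$ give sample laws within total variation $1/10$. The two conditional laws have $\mathcal W_p^p\ge c/\sqrt n$. The argument of Lemma 2 gives the term $n^{-1/(2p)}$.

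Finally take $f=0$, draw $a_1,\dots,a_{2n}$ independently and uniformly from $[0,1]^{d_y}$, and let $P_a$ be uniform on $\{\pm a_j\}$. The sample uses at most $n$ of the indices $j$. Redraw $n$ unused points to obtain $a'$. The pairs $(a,\text{data})$ and $(a',\text{data})$ have the same law, so $\mathcal A$ contains both $P_a$ and $P_{a'}$ with probability at least $3/5$.

By a volume bound, each redrawn point is farther than $cn^{-1/d_y}$ from the support of $P_a$ with probability at least $7/8$. By Markov's inequality, at least half of them are this far with probability at least $3/4$. In that case $\mathcal W_p(P_a,P_{a'})\ge cn^{-1/d_y}/4$. Since $3/5-1/4>1/3$, some fixed $a$ gives the term $n^{-1/d_y}$. ∎

The terms that do not involve $x$ are the familiar rates of distribution estimation (see Singh and Póczos 2018).

Suppose that $\Gamma$ is bounded and the right side of (4) is below one. For $P$ as in part (i), the best diameter that an honest set can guarantee on $\mathcal N(P)$ lies between
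$$
c\min\{\omega_n(P)/\log n,\epsilon_{\rm apx}\}\qquad\text{and}\qquad C\big(\psi_n+\min\{\omega_n(P),\epsilon_{\rm apx}\}\big).
$$
By part (ii), for fixed $\alpha$ our set is also worst-case optimal. The match is up to a constant if $d_y\ne2p$, and up to the logarithm in $\psi_n$ otherwise.

**Remark 1 (Known Noise).** In the setting of Corollary 1, suppose that the coordinates are independent and $H^2(P_k,P_k+w)\le C|w|^a$ for some $k$. Lemma 2 then gives the lower bound $c\min\{(\rho_x/n)^{\beta/(a\beta+d_x)},\epsilon_{\rm apx}\}$ at $P$ itself, even if $P$ is known. The Hellinger condition holds for Gaussian noise with $a=2$, and trivially with $a=0$. For $\mathrm{Beta}(a,a)$ with $a<2$, the edges contribute $O(w^a)$ and the interior contributes $O(w^2\int_w^1u^{a-3}du)=O(w^a)$. So every exponent in the table is sharp.

**Remark 2 (Linear Centers).** Let $d_y=1$. Nadaraya–Watson centers, nearest-neighbor centers and residual centers built from linear smoothers all have mean $\sum_iw_iy_i$, with weights determined by the covariates. The mean squared error of this mean depends on $P$ only through its variance, so it equals the error under Gaussian noise. The distance $\mathcal W_p$ dominates the difference of means. By the Gaussian pair in the proof of Theorem 3(ii), such centers therefore have worst-case root mean squared error of order at least $\min\{\delta_n,\epsilon_{\rm apx}\}$ for each fixed nondegenerate $P$. They cannot attain the faster exponents in Corollary 1.

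## 4. Conclusion and Future Research

When the noise is independent of the covariates, distant samples help in two ways. They reveal the shape of the conditional law, which removes $d_y$ and $p$ from the exponent of the shift. They also reveal how to locate that law from few local samples, which gives faster rates without loss of coverage.

Three questions remain open. Our search for $\hat g_r$ is exhaustive, and we do not give a polynomial-time implementation. For dependent noise coordinates we prove only worst-case optimality, and a multivariate score may do better at particular laws. Finally, the local bounds differ by a factor $\log n$ and by the additive term $\psi_n$.

---

# E-Companion

In Sections EC.1 and EC.2 we fix one coordinate and condition on the covariates. We write $\eta$ for the scalar noise and $I(\cdot)$ for its smoothed Fisher information.

## EC.1. Technical Lemmas

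Fix $r\in\mathcal R$ with $\sigma=\sigma(r)\le1$, and note that $\sigma\ge1/n$. The first lemma produces a bounded function whose expectation increases steadily under translation.

**Lemma EC.1 (An Informative Score).** *Let $b=13r$. There are $\tau\in[\sigma/2,\sigma]$ and a measurable $g_0:\mathbb R\to[-1,1]$ such that $g^\circ=g_0*\phi_\tau$ satisfies, for all $|w|\le b$,*
$$
\frac{d}{dw}\mathbb E\,g^\circ(\eta+w)\ge\frac{bI(\tau)}2,\qquad \mathbb E\,g^\circ(\eta+w)^2\le3b^2I(\tau).
$$

*Proof:* **Choice of $\tau$.** Let $K=\lceil\log_2(4/\sigma^2)\rceil\le6\lambda$, and put $\tau_j^2=\sigma^2(1-j/(2K))$ for $0\le j\le K$. By (3), $I(\tau_K)/I(\tau_0)\le4/\sigma^2\le2^K$. Hence $I(\tau_{j+1})\le2I(\tau_j)$ for some $j<K$.

Set $\tau=\tau_j$ and $I=I(\tau)$. Let $q$ and $q_1$ be the densities of $\eta+\tau Z$ and $\eta+\tau_{j+1}Z$. With $s^2=\sigma^2/(2K)$ we have $q=q_1*\phi_s$ and $q''=q_1'*\phi_s'$. By Cauchy–Schwarz,
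$$
\frac{(q'')^2}q\le\frac{(q_1')^2}{q_1}*\frac{(\phi_s')^2}{\phi_s}.
$$
Integrating gives $B:=\int(q'')^2/q\le4KI/\sigma^2$. Since $\sigma=700r\sqrt\lambda$, it follows that
$$
b^2B\le I/100.\tag{EC.1}
$$

**Fourth moment of the score.** Let $\zeta=-q'/q$. Since $\zeta(y)=\mathbb E[Z\mid\eta+\tau Z=y]/\tau$, all moments of $\zeta$ under $q$ are finite. Integration by parts gives
$$
\int\zeta^4q=\frac32\int\zeta^2q''\le\frac32\Big(\int\zeta^4q\Big)^{1/2}B^{1/2}.
$$
The boundary terms vanish along suitable sequences because $\zeta^3q$ is integrable. Thus $\int\zeta^4q\le9B/4$.

**The function.** Let $g_0$ be $b\zeta$ clipped to $[-1,1]$. For $|w|\le b$,
$$
\big\|g_0\sqrt{q(\cdot-w)}\big\|_2\le\|g_0\sqrt q\|_2+\big\|\sqrt{q(\cdot-w)}-\sqrt q\big\|_2\le\tfrac32b\sqrt I.\tag{EC.2}
$$
Jensen's inequality now gives the second claim.

For the first claim, put $\Phi(w)=\mathbb E g^\circ(\eta+w)=\int g_0(y)q(y-w)\,dy$. Since $u\cdot\mathrm{clip}(u)\ge u^2-u^4$, (EC.1) gives
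$$
\Phi'(0)=\int g_0\zeta q\ge bI-b^3\int\zeta^4q\ge0.97\,bI.
$$
By Cauchy–Schwarz, (EC.1) and (EC.2), we have $|\Phi''(w)|\le\frac32b\sqrt{IB}\le0.15\,I$ for $|w|\le b$. Hence $\Phi'\ge bI/2$ on $[-b,b]$. ∎

Put $R=13+4\sqrt\lambda$ and $\chi(y)=\min\{1,(R+1-|y|)_+\}$. Let $\mathcal H_r$ be the class of functions $\chi\cdot(g_0*\phi_\tau)$ with $|g_0|\le1$ and $\tau\in[\sigma/2,\sigma]$. Its members are bounded by one, are $3n$-Lipschitz, and vanish outside $[-R-1,R+1]$. The class does not depend on the noise law.

**Lemma EC.2 (A Finite Family).** *There is an $n^{-2}$-net $\mathcal G_r\subseteq\mathcal H_r$ in the supremum norm with $\log|\mathcal G_r|\le C\lambda^2/r$.*

*Proof:* The $j$th derivative of $g_0*\phi_\tau$ is bounded by $\|\phi_\tau^{(j)}\|_1\le\sqrt{j!}\,(2/\sigma)^j$. Cover $[-R-1,R+1]$ by at most $C/r$ intervals of length $\sigma/4$, and rescale each to $[0,1]$. The $j$th Taylor coefficient is then at most $2^{-j}$ in absolute value. The remainder after $J=\lceil4\log_2n\rceil$ terms is at most $n^{-4}$.

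Round these $J$ coefficients to multiples of $n^{-4}$ on each interval. Two members of $\mathcal H_r$ with the same rounded coefficients differ by at most $(J+2)n^{-4}\le n^{-2}$. There are at most $(3n^4)^{CJ/r}$ possible lists of rounded coefficients. Keep one member for each list that occurs. ∎

For a fixed $g$, define
$$
\Psi^t(w)=\mathbb E\,(g+tg^2)(\eta+w),\qquad T_S^t(a)=\frac1m\sum_{l\in S}\Psi^t(f(x_l)-a).
$$
Each group $S$ has a number $\theta_S$ with $|f(x_l)-\theta_S|\le r$ for all $l\in S$. Let $\mathcal E$ be the event that $\max_l|\eta_l|\le R$. It fails with probability at most $2n^{-7}$.

**Lemma EC.3 (Uniform Deviations).** *Let $z=C_3\lambda^2$ with $C_3\ge1$, and let $C_2$ be a sufficiently large multiple of $C_3$. For each $g\in\mathcal G_r$ and each group $S$ there is an event, called "$(g,S)$ is regular", with the following properties. It depends only on the noise in $S$ and fails with probability at most $n^4e^{-z}$. On its intersection with $\mathcal E$,*
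$$
T_S^{t-\kappa}(a)-\gamma\le\hat T_S^{\,t}(a)\le T_S^{t+\kappa}(a)+\gamma
\quad\text{for all }a\in\mathbb R,\ t\in\{\pm\kappa,\pm3\kappa\}.\tag{EC.3}
$$

*Proof:* Let $Q(a)=m^{-1}\sum_{l\in S}\mathbb E g(y_l-a)^2$, so that $T^{t\pm\kappa}_S=T^t_S\pm\kappa Q$. The summands of $\hat T_S^{\,t}(a)$ are independent, are bounded by $2$, and have average variance at most $4Q(a)$. By Bernstein's inequality, with probability at least $1-2e^{-z}$,
$$
|\hat T_S^{\,t}(a)-T_S^t(a)|\le\sqrt{8Q(a)z/m}+Cz/m\le\kappa Q(a)+\gamma/2.
$$
Call $(g,S)$ regular if this holds for the four values of $t$ at all points of a grid of mesh $n^{-3}$ in $[\theta_S-3R,\theta_S+3R]$. A union bound gives the stated probability.

All functions involved are $Cn$-Lipschitz and $\gamma\ge1/n$, so (EC.3) holds on the whole interval. Outside the interval, $\hat T_S^{\,t}=0$ on $\mathcal E$, and $|T_S^{t\pm\kappa}|\le2\,\mathbb P(|\eta|>R)\le\gamma$. ∎

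## EC.2. Proof of Theorem 2

**Part 1: The good event.** At each scale with $\sigma(r)\le1$, let $g_r^*\in\mathcal G_r$ be within $n^{-2}$ of $\chi g^\circ$, with $g^\circ$ from Lemma EC.1. This function is deterministic and is used only in the proof. We require $\mathcal E$ together with the following, at all scales where the objects are defined.

1. The mean noise in $G_0$ and in each $G_i$ is at most $4\sqrt{\lambda/m}$ in absolute value.
2. The pairs $(\hat g_r,G_0)$ and $(\hat g_r,G_i)$, $i\in\mathcal J$, are regular.
3. The pair $(g_r^*,S)$ is regular for every learning group $S$.
4. For every $g\in\mathcal G_r$, the pair $(g,S)$ is regular for at least one learning group $S$.

Each inequality in item 1 fails with probability at most $2n^{-8}$. Items 2 and 3 follow from Lemma EC.3 and a union bound. For item 2 we condition on the learning half, which determines $\hat g_r$.

The learning groups are disjoint, so by Lemma EC.2 item 4 fails at a given scale with probability at most
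$$
|\mathcal G_r|\,(n^4e^{-z})^M\le\exp\big(C\lambda^2/r-MC_3\lambda^2/2\big).
$$
By (6), $M\ge\max\{1,L/(2r)\}$, so this is at most $n^{-8}$ for large $C_3$. There are $O(\lambda)$ scales. Hence all requirements hold with probability at least $1-n^{-3}$, and we assume them from now on.

**Part 2: Coverage.** Condition (A) holds for $D=\Delta_i$ by item 1.

For (B), let $\Lambda_0$ be the empirical law of $f(x_l)-f(x)$ over $G_0$. Let $\Lambda_i$ be the empirical law of $f(x_l)-f(x_i)$ over $G_i$. Both are supported on $[-r,r]$. Write $v=D-\Delta_i$ and $w=f(x)-a$. Replacing $\hat T$ by $T$ turns $U^t(a)$ and $V^t(a)$ into
$$
\int\Psi^t(w+u)\,(\Lambda_0*\pi)(du)\qquad\text{and}\qquad\int\Psi^t(w-v+u)\,(\Lambda_i*\pi')(du),\tag{EC.4}
$$
respectively.

Take $v=0$, $\pi=\Lambda_i$ and $\pi'=\Lambda_0$. Since convolution is commutative, the two expressions coincide. Let $F(a)$ be their common value at $t=0$. By (EC.3), both $U^{-\kappa}$ and $V^{-\kappa}$ are at most $F+\gamma$, while both $U^\kappa$ and $V^\kappa$ are at least $F-\gamma$. This proves (B), and hence (a).

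**Part 3: The search succeeds.** Suppose that $\sigma(r)\le1$ and (9) holds. We show that $g_r^*$ satisfies (8) with $a_S=\theta_S$.

For $a,a'$ as in (8), the numbers $f(x_l)-a$ and $f(x_l)-a'$ lie in $[-b,b]$, and the first exceeds the second by at least $r$. On $[-b,b]$, replacing $g^\circ$ by $g_r^*$ changes $\Psi^{\pm4\kappa}$ by at most $Cn^{-2}+C\,\mathbb P(|\eta|>4\sqrt\lambda)\le\gamma/2$. By item 3 and Lemma EC.1,
$$
\begin{aligned}
\hat T_S^{-3\kappa}(a)-\hat T_S^{\,3\kappa}(a')
&\ge T_S^{-4\kappa}(a)-T_S^{4\kappa}(a')-2\gamma\\
&\ge b^2I(\tau)\big(\tfrac1{26}-24\kappa\big)-3\gamma
\ \ge\ r^2I(\sigma(r))-3\gamma\ \ge\ 7\gamma .
\end{aligned}
$$
So $\hat g_r$ exists.

**Part 4: Excluding errors of order $r$.** Suppose that $g=\hat g_r$ exists. By item 4, it is regular on some learning group $S$. Combining (8) with (EC.3) gives
$$
T_S^{-2\kappa}(a)\ge T_S^{2\kappa}(a')+5\gamma
\quad\text{for all }a,a'\in[a_S-12r,a_S+12r]\text{ with }a'\ge a+r.\tag{EC.5}
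$$

Let $D\in\mathcal D_i$, and suppose that $v=D-\Delta_i\in[5r,10r]$. Take $\pi,\pi'$ from (B), and put $\nu=\Lambda_0*\pi$ and $\nu'=\Lambda_i*\pi'$. These measures are supported on $[-2r,2r]$. The inequality $U^{-\kappa}\le V^\kappa+2\gamma$, together with (EC.3) and (EC.4), gives for every $w\in\mathbb R$
$$
\int\Psi^{-2\kappa}(w+u)\,\nu(du)\le\int\Psi^{2\kappa}(w-v+u')\,\nu'(du')+4\gamma.
$$
Substitute $w=f(x_l)-a_S$ and average over $l\in S$:
$$
\int T_S^{-2\kappa}(a_S-u)\,\nu(du)\le\int T_S^{2\kappa}(a_S+v-u')\,\nu'(du')+4\gamma.
$$
All arguments here are within $12r$ of $a_S$. Each argument on the right exceeds each argument on the left by at least $v-4r\ge r$. This contradicts (EC.5).

If $v\in[-10r,-5r]$, the same computation starting from $V^{-\kappa}\le U^\kappa+2\gamma$ contradicts (EC.5), now with $a=a_S+v-u'$ and $a'=a_S-u$. Hence no $D\in\mathcal D_i$ has $5r\le|D-\Delta_i|\le10r$.

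**Part 5: Induction over scales.** We show that every $D\in\mathcal D_i$ satisfies $|D-\Delta_i|\le5r$ for $r=1,\frac12,\dots,r_0$.

If $\sigma(r)>1$, which includes $r=1$, then $I(\sigma(r))\le1$ by (3). So (9) gives $r^2\ge10\gamma\ge256\lambda/m$. Both $D$ and $\Delta_i$ satisfy (A), so $|D-\Delta_i|\le4r+16\sqrt{\lambda/m}\le5r$.

If $\sigma(r)\le1$, the preceding scale gives $|D-\Delta_i|\le10r$. Parts 3 and 4 improve this to $5r$. This proves (b). ∎

## EC.3. Proof of Corollary 1

The hypothesis and (3) give $s^2I_k(s)\ge c\min\{s,1\}^a$ for all $s>0$. Since $N$ is nondecreasing, every $r\ge r_*$ satisfies
$$
N(r)\,r^2I_k(2\sigma(r))\ge\frac{c\,N(r_*)\,r_*^a}{\lambda}\ge\frac{c\,n\,r_*^{a+d_x/\beta}}{\rho_x\lambda}>C_1\lambda^2,
$$
provided that the constant in $r_*$ is large. Thus $\omega_n(P)\le r_*$. For $a=2$, the bound on $\delta_n$ follows by taking $r=(\ell\rho_x/n)^{\beta/(2\beta+d_x)}\le r_*$ in its definition.

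It remains to check the table. The case $a=2$ follows from (3). For the other cases let $q=P_k*\phi_s$.

Suppose that the support of $P_k$ has left endpoint $e$. For $y\le e-s$,
$$
q'(y)/q(y)=\mathbb E[\eta-y\mid\eta+sZ=y]/s^2\ge1/s.
$$
Therefore
$$
s^2I_k(s)\ge\mathbb P(\eta+sZ\le e-s)\ge\mathbb P(Z\le-2)\,P_k([e,e+s]).
$$
This is at least $cs^a$ for a centered $\mathrm{Beta}(a,a)$ law, and at least $cs$ for a uniform law.

Finally, if $P_k$ has an atom of mass $w>0$, then
$$
\frac{w}{\sqrt{2\pi}\,s}\le\sup q\le\int|q'|\le\sqrt{I_k(s)},
$$
which is the case $a=0$. ∎
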